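# HOW MUCH CAN VIRTUAL FUSION CENTERS ACCELERATE DECENTRALIZED ADMM? A SHARP FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid consensus ADMM was proposed as a way to accelerate decentralized ADMM without adding links: selected nodes act as *virtual fusion centers* for their neighborhoods. How large the gain can be has remained unknown. We determine its order for the original unweighted scheme, in which each center replaces the edges at its host. We compare worst-case time constants in the standard ADMM norm, over smooth strongly convex costs with condition number $\kappa$, with each penalty tuned optimally. On networks of at most $N$ nodes and for $1\le\kappa\le\sqrt N$, the largest possible speedup is $\Theta(N^{1/4})$. On a suitable network, one center at the node of highest degree attains it. Such gains require a dense core. For every graph, placement and $\kappa$, the speedup is at most $47\sqrt\chi$, where $\chi$ is the ratio of the maximum average degree of a subgraph to the average degree. It is thus bounded on trees and on planar, regular and preferential-attachment graphs. On a fixed graph, the speedup converges as $\kappa\to\infty$ to a limit of at most $2\sqrt2$, and this constant is optimal.

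***Index Terms*—** Distributed Optimization, ADMM, Virtual Fusion Centers, Convergence Rate, Lower Bounds

## 1. INTRODUCTION

Many learning tasks require networked agents to minimize a sum of private costs. The Alternating Direction Method of Multipliers (ADMM) [1] does so either through a global *Fusion Center* (FC), or through exchanges between neighbors in its decentralized consensus form (D-CADMM).

Linear convergence of D-CADMM was proved in [2]; see [3] for general ADMM. A node-based variant attains a square-root dependence on the condition number [4]. The asymptotic rate for given costs is the spectral radius of an explicit matrix [5], and the effect of topology has been studied in detail for quadratic consensus problems [6]. Other algorithms achieve a square-root dependence on both the condition number and the spectral gap [7].

Ma, Nikolakopoulos and Giannakis [8] introduced Hybrid Consensus ADMM (H-CADMM), which allows many local FCs. They proposed to host these FCs *virtually* at existing nodes of high degree, and observed faster convergence. Sharper upper bounds on the convergence time followed in [9] and, for weighted constraints, in [10]. Hierarchical networks have been analyzed more recently in [11].

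### 1.1. Motivation & Contributions

The case for virtual FCs rests on experiments and on comparisons between upper bounds. Such comparisons can mislead. On a star, one virtual FC improves the bound of [9] by a factor of order $N$, whereas the true gain is bounded (Sec. 6). We therefore ask: *By how much can virtual FCs accelerate D-CADMM, and on which networks?* We answer in terms of the worst-case time constant defined in Sec. 2.3.

- We bound this time constant from both sides on every connected hypergraph. The two bounds have the same leading term as $\kappa\to\infty$ (Theorem 1).
- We show that no placement gains more than $47\sqrt\chi\le47N^{1/4}$, or more than $2\sqrt2$ in the limit $\kappa\to\infty$ (Theorem 2). Hubs and a large diameter are thus not enough for an unbounded gain.
- We construct networks on which the highest-degree rule of [8], with a single FC, gains a factor of order $\sqrt\chi$. This reaches order $N^{1/4}$ when $\kappa\le\sqrt N$ (Theorem 3). The guarantee for the accelerated method covers nonquadratic costs.

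The proofs treat ADMM as a damped wave equation and borrow several ideas. The dissipation identity is standard [2, 3]. Lemma 1 is a discrete version of the multiplier method [12], and Sec. 5.3 follows the principle behind Ingham's inequality [13]. Undamped oscillations caused by equal frequencies are familiar from networks of strings [14]. Inequalities of the form (11) for sparse graphs appear in [15].

**Notation.** Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^\top\mathbf M\mathbf x$. We write $\Delta y^k=y^k-y^{k-1}$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants only.

## 2. PRELIMINARIES

The $N\ge2$ nodes of a simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ seek the minimizer $x^\star$ of $\sum_if_i(x)$.

**Assumption 1.** The graph, and every hypergraph considered, is connected.

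**Assumption 2.** Each $f_i$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient. We set $\kappa=L/\sigma$.

We write the proofs for scalar $x$. For $x\in\mathbb R^l$ they are unchanged if stacked variables have $l$ columns, norms are Frobenius norms, and products of rows are inner products.

### 2.1. Hybrid consensus ADMM

Given a hypergraph on $\mathcal V$, attach a variable $z_j$ to hyperedge $j$ and impose $x_i=z_j$ for each of its nodes $i$. Write these $T$ constraints as $\mathbf{Ax}=\mathbf{Bz}$. Then $\mathbf D=\mathbf A^\top\mathbf A\succeq\mathbf I$ is the diagonal matrix of node degrees. Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf B$, and let $f(\mathbf x)=\sum_if_i(x_i)$. With penalty $c>0$, H-CADMM [8] is

$$
\begin{aligned}
&\nabla f(\mathbf x^{k})+\mathbf A^\top\boldsymbol\lambda^{k-1}+c\mathbf A^\top(\mathbf{Ax}^{k}-\mathbf{Bz}^{k-1})=\mathbf 0,\\
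&\mathbf{Bz}^{k}=\boldsymbol\Pi\mathbf{Ax}^{k},\qquad \boldsymbol\lambda^{k}=\boldsymbol\lambda^{k-1}+c(\mathbf I-\boldsymbol\Pi)\mathbf{Ax}^{k}.
\end{aligned}\tag{1}
$$

The hypergraph Laplacian $\mathbf H=\mathbf A^\top(\mathbf I-\boldsymbol\Pi)\mathbf A$ satisfies

$$\|\mathbf x\|_{\mathbf H}^2=\sum_{\text{hyperedges }F}\ \min_t\sum_{i\in F}(x_i-t)^2 .\tag{2}$$

Its kernel is spanned by $\mathbf 1$. We will use the quantities

$$\bar d=\frac TN,\qquad \mu=\min_{\mathbf 0\ne\mathbf v\perp\mathbf 1}\frac{\|\mathbf v\|_{\mathbf H}^2}{\|\mathbf v\|^2},\qquad \vartheta=\max_{\mathbf 0\ne\mathbf v\perp\mathbf 1}\frac{\|\mathbf v\|_{\mathbf D}^2}{\|\mathbf v\|_{\mathbf H}^2}.$$

### 2.2. Virtual fusion centers

A *placement* is a set $S\subseteq\mathcal V$ of hosts. Following [8, Sec. 5], the edges at each host are replaced by one hyperedge containing the host and all its neighbors. Edges with no endpoint in $S$ remain as hyperedges of size two. A subscript $S$ refers to this hypergraph. The choice $S=\emptyset$ gives D-CADMM, and $\mathbf H_\emptyset$ is half the Laplacian of $\mathcal G$.

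### 2.3. The time constant

A state $(\mathbf z,\boldsymbol\lambda)$ is *admissible* if $\boldsymbol\lambda$ lies in the range of $(\mathbf I-\boldsymbol\Pi)\mathbf A$. This includes $\boldsymbol\lambda=\mathbf 0$ and is preserved by (1). Since $\mathbf A^\top$ maps this range bijectively onto $\mathbf 1^\perp$, there is a unique admissible optimal state $(\mathbf z^\star,\boldsymbol\lambda^\star)$. Put

$$\mathbf p^k=\mathbf B(\mathbf z^k-\mathbf z^\star),\qquad \mathbf q^k=(\boldsymbol\lambda^k-\boldsymbol\lambda^\star)/c,\qquad V_k=\|\mathbf p^k\|^2+\|\mathbf q^k\|^2 .$$

Then $cV_k$ is the squared $\mathbf G$-norm error of [8, Theorem 1]. Define the *time constant*

$$\tau(c)=\sup\frac1{V_0}\sum_{k\ge0}V_k,\qquad \tau=\inf_{c>0}\tau(c)\ge1.$$

The supremum is over all costs satisfying Assumption 2 and all admissible nonoptimal initial states.

This quantity is equivalent to the worst-case halving time. By (4) below, $V_k$ is nonincreasing, so $(k+1)V_k\le\tau(c)V_0$. Hence $V_k$ halves within every $2\tau(c)$ iterations. Conversely, if it always halves within $n$ iterations, then $\tau(c)\le2n$.

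The *speedup* of a placement is $\Gamma_S=\tau_\emptyset/\tau_S$.

## 3. LINEAR CONVERGENCE: TWO-SIDED BOUNDS

**Theorem 1.** *For every connected hypergraph and every $\kappa\ge1$,*

$$\frac12\sqrt{\frac{\kappa\bar d}{\mu}}\ \le\ \tau\ \le\ \frac12\Big(1+\frac1\kappa\Big)\sqrt{\frac{\kappa\bar d}{\mu}}+\vartheta+1 .$$

*Moreover, if $\mathbf D\preceq a\mathbf I+b\mathbf H$ with $a>0$ and $b\ge0$, then*

$$\tau\le4\sqrt{\kappa a/\mu}+4b+3 .$$

For comparison, let $\kappa_G=\lambda_{\max}(\mathbf D-\mathbf H)/\mu$. The bound of [9] is of order $\sqrt{\kappa\kappa_G(1+2\kappa_G)}$. The choice $a=\lambda_{\max}(\mathbf D-\mathbf H)$, $b=1$ already gives $4\sqrt{\kappa\kappa_G}+7$.

### 3.1. Energy estimates

Let $\mathbf e^k=\mathbf x^k-x^\star\mathbf 1$ and $\mathbf g^k=(\nabla f(\mathbf x^k)-\nabla f(x^\star\mathbf 1))/c$. For $k\ge1$, (1) is equivalent to

$$\mathbf p^k=\boldsymbol\Pi\mathbf{Ae}^k,\qquad \Delta\mathbf q^k=(\mathbf I-\boldsymbol\Pi)\mathbf{Ae}^k,\qquad \mathbf A^\top(\Delta\mathbf p^k+\mathbf q^k)=-\mathbf g^k.\tag{3}$$

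Pairing the last equation with $\mathbf e^k$ gives $\langle\Delta\mathbf p^k,\mathbf p^k\rangle+\langle\mathbf q^k,\Delta\mathbf q^k\rangle=-\langle\mathbf g^k,\mathbf e^k\rangle$. Therefore

$$V_{k-1}-V_k=\|\Delta\mathbf p^k\|^2+\|\mathbf e^k\|_{\mathbf H}^2+2\langle\mathbf g^k,\mathbf e^k\rangle.\tag{4}$$

The standard gradient inequalities [16, Sec. 2.1] give

$$\langle\mathbf g^k,\mathbf e^k\rangle\ge\max\Big\{\frac\sigma c\|\mathbf e^k\|^2,\ \frac cL\|\mathbf g^k\|^2,\ \frac{\sigma L\|\mathbf e^k\|^2/c+c\|\mathbf g^k\|^2}{\sigma+L}\Big\}.\tag{5}$$

Summing (4) over $k\ge1$, we obtain

$$\sum\|\mathbf e^k\|^2\le\frac{cV_0}{2\sigma},\qquad \sum\|\mathbf g^k\|^2\le\frac{LV_0}{2c},\qquad \sum\big(\|\Delta\mathbf p^k\|^2+\|\mathbf e^k\|_{\mathbf H}^2\big)\le V_0.\tag{6}$$

If every $f_i(x)=hx^2/2$, then (6) holds with both $\sigma$ and $L$ replaced by $h$.

By admissibility, $\mathbf q^k=(\mathbf I-\boldsymbol\Pi)\mathbf{Av}^k$ for a unique $\mathbf v^k\perp\mathbf 1$. This vector satisfies $\|\mathbf v^k\|\le\|\mathbf q^k\|/\sqrt\mu$ and $\|\mathbf{Av}^k\|\le\sqrt\vartheta\,\|\mathbf q^k\|$. Also $\Delta\mathbf v^k=\tilde{\mathbf e}^k$, the projection of $\mathbf e^k$ onto $\mathbf 1^\perp$. Pairing the last equation of (3) with $\mathbf v^k$ yields

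$$\|\mathbf q^k\|^2=-\langle\mathbf g^k,\mathbf v^k\rangle-\langle\Delta\mathbf p^k,\mathbf{Av}^k\rangle.\tag{7}$$

**Lemma 1.** *Every admissible trajectory satisfies*

$$\sum_{k\ge0}V_k\le\Big(2+\frac L{2c\mu}+2\sqrt\vartheta\Big)V_0+\sum_{k\ge1}\big(2\|\mathbf e^k\|_{\mathbf D}^2+\|\tilde{\mathbf e}^k\|_{\mathbf D}^2\big)<\infty .$$

*Proof.* Put $X_k=\langle\mathbf p^k,\mathbf{Av}^k\rangle$, so that $|X_k|\le\sqrt\vartheta\,V_0/2$. Equation (7) reads

$$\|\mathbf q^k\|^2=-\langle\mathbf g^k,\mathbf v^k\rangle+X_{k-1}-X_k+\langle\mathbf p^{k-1},\mathbf A\tilde{\mathbf e}^k\rangle .$$

Applying Young's inequality to both inner products gives

$$\|\mathbf q^k\|^2\le\|\mathbf g^k\|^2/\mu+2(X_{k-1}-X_k)+\|\mathbf p^{k-1}\|^2+\|\tilde{\mathbf e}^k\|_{\mathbf D}^2 .$$

Add $\|\mathbf p^k\|^2$ and sum over $k\ge1$. The claim follows from (6) and from $\|\mathbf p^k\|\le\|\mathbf e^k\|_{\mathbf D}$ for $k\ge1$. ∎

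### 3.2. Proof of Theorem 1

*Lower bound.* Suppose that $V_0=1$ and that a real sequence satisfies $y^0=1$, $(y^k)^2\le V_k$ and $\sum(\Delta y^k)^2\le\varepsilon$. Then

$$1=-\sum_{k\ge1}\Delta y^k\,(y^k+y^{k-1})\le2\sqrt{\varepsilon\,\tau(c)},$$

so $\tau(c)\ge1/(4\varepsilon)$. We use this twice.

First take $f_i(x)=\sigma x^2/2$, $\mathbf p^0=\mathbf 1/\sqrt T$, $\mathbf q^0=\mathbf 0$ and $y^k=\langle\mathbf p^0,\mathbf p^k\rangle$. Since $\mathbf{A1}=\mathbf{B1}=\mathbf 1\perp\mathbf q^k$, (3) gives $\Delta y^k=-\mathbf 1^\top\mathbf g^k/\sqrt T$. By (6), we may take $\varepsilon=\sigma/(2c\bar d)$.

Next take $f_i(x)=Lx^2/2$ and a unit vector $\boldsymbol\psi$ with $\mathbf H\boldsymbol\psi=\mu\boldsymbol\psi$. Let $\mathbf p^0=\mathbf 0$, $\mathbf q^0=(\mathbf I-\boldsymbol\Pi)\mathbf A\boldsymbol\psi/\sqrt\mu$ and $y^k=\langle\mathbf q^0,\mathbf q^k\rangle$. Now $\Delta y^k=\sqrt\mu\,\boldsymbol\psi^\top\mathbf e^k$, so we may take $\varepsilon=c\mu/(2L)$. Hence

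$$\tau(c)\ge\max\Big\{\frac{c\bar d}{2\sigma},\ \frac L{2c\mu}\Big\}\ge\frac12\sqrt{\frac{\kappa\bar d}\mu}.\tag{8}$$

*First upper bound.* Splitting $\mathbf e^k$ into its mean and $\tilde{\mathbf e}^k$, and using (7), gives

$$\|\mathbf p^k\|\le\sqrt{\bar d}\,\|\mathbf e^k\|+\sqrt\vartheta\,\|\mathbf e^k\|_{\mathbf H},\qquad \|\mathbf q^k\|\le\|\mathbf g^k\|/\sqrt\mu+\sqrt\vartheta\,\|\Delta\mathbf p^k\|.\tag{9}$$

Choose $c=\sqrt{\sigma L/(\bar d\mu)}$ and set $\alpha=(\sigma+L)/(2c\mu)=\frac12(1+1/\kappa)\sqrt{\kappa\bar d/\mu}$. By (5), $\bar d\|\mathbf e^k\|^2+\|\mathbf g^k\|^2/\mu\le2\alpha\langle\mathbf g^k,\mathbf e^k\rangle$. The triangle inequality in $\mathbb R^2$ turns (9) into

$$\sqrt{V_k}\le\sqrt\alpha\,\sqrt{2\langle\mathbf g^k,\mathbf e^k\rangle}+\sqrt\vartheta\,\sqrt{\|\mathbf e^k\|_{\mathbf H}^2+\|\Delta\mathbf p^k\|^2}.$$

By Cauchy–Schwarz and (4), $V_k\le(\alpha+\vartheta)(V_{k-1}-V_k)$. Summation proves the bound.

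*Second upper bound.* The hypothesis gives $\vartheta\le a/\mu+b$. It also bounds both $\|\mathbf e^k\|_{\mathbf D}^2$ and $\|\tilde{\mathbf e}^k\|_{\mathbf D}^2$ by $a\|\mathbf e^k\|^2+b\|\mathbf e^k\|_{\mathbf H}^2$. Lemma 1 and (6) yield

$$\tau(c)\le2+\frac L{2c\mu}+2\sqrt{\frac a\mu+b}+\frac{3ac}{2\sigma}+3b .$$

Take $c=\sqrt{\sigma L/(a\mu)}$ and use $2\sqrt b\le b+1$. ∎

## 4. LIMITS OF IN-NETWORK ACCELERATION

Let $\mathcal E(U)$ be the set of edges inside $U\subseteq\mathcal V$. Define the *maximum average degree* and the *density ratio* by

$$m=\max_{U\ne\emptyset}\frac{2|\mathcal E(U)|}{|U|},\qquad \chi=\frac m{\bar d_\emptyset}\ge1 .$$

**Theorem 2.** *For every connected graph and every placement $S$, the following hold.*

*(a) For all $\kappa\ge1$, $\ \frac12\sqrt{\kappa\bar d_\emptyset/\mu_\emptyset}\le\tau_\emptyset\le24\sqrt{\kappa m/\mu_\emptyset}$.*

*(b) For all $\kappa\ge1$, $\ \Gamma_S\le47\sqrt\chi\le47N^{1/4}$.*

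*(c) $\displaystyle\lim_{\kappa\to\infty}\Gamma_S=\sqrt{\frac{\bar d_\emptyset\,\mu_S}{\bar d_S\,\mu_\emptyset}}\le2\sqrt2$, and no smaller constant is valid for all graphs and placements.*

*Proof.* In (2), take $t$ to be the value at the host for each hosted hyperedge. Each edge $\{i,j\}$ then contributes at most $2(x_i-x_j)^2$. Each edge also accounts for at least one constraint, and no node degree grows by more than one. Thus

$$\mathbf H_S\preceq4\mathbf H_\emptyset,\qquad \bar d_S\ge\bar d_\emptyset/2,\qquad \mathbf D_S\preceq2\mathbf D_\emptyset.\tag{10}$$

Next, for every $\mathbf x$,

$$\sum_{\{i,j\}\in\mathcal E}\min(x_i^2,x_j^2)=\int_0^\infty\big|\mathcal E(\{i:x_i^2>t\})\big|\,dt\le\frac m2\|\mathbf x\|^2 .$$

Summing $x_i^2+x_j^2\le3\min(x_i^2,x_j^2)+2(x_i-x_j)^2$ over the edges therefore gives

$$\mathbf D_\emptyset\preceq\tfrac32m\mathbf I+4\mathbf H_\emptyset.\tag{11}$$

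(a) The lower bound is in Theorem 1. That theorem and (11) also give

$$\tau_\emptyset\le4.9\sqrt{\kappa m/\mu_\emptyset}+19.\tag{12}$$

The upper bound follows because $\mu_\emptyset\le\operatorname{tr}(\mathbf H_\emptyset)/(N-1)\le\bar d_\emptyset\le m$.

(b) By Theorem 1 and (10), $\tau_S\ge\max\{1,\frac12\sqrt{\kappa\bar d_\emptyset/(8\mu_\emptyset)}\}$. With (12), this gives $\Gamma_S\le28\sqrt\chi+19\le47\sqrt\chi$. A set $U$ attaining $m$ has $m\le|U|$ and $m|U|\le N\bar d_\emptyset$. Hence $\chi^2\le N/\bar d_\emptyset\le N$.

(c) Theorem 1 gives the limit, and (10) bounds it by $\sqrt8$.

For sharpness, take two copies of $K_{n,n}$, with sides $X,Y$ and $X',Y'$. Join $u\in Y$ to $u'\in Y'$, and let $S=X\cup X'\cup\{u,u'\}$. Then $T_\emptyset=4n^2+2$ and $T_S=2n^2+4n+4$, so $\bar d_\emptyset/\bar d_S\to2$. The vector equal to $\pm1$ on the two copies shows that $\mu_\emptyset\le1/(2n)$. It remains to prove $\mu_S\ge(2-o(1))/n$.

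Let $\mathbf x\perp\mathbf 1$, put $W=\|\mathbf x\|_{\mathbf H_S}^2$, and let $t,t'$ be the means of $\mathbf x$ on $Y,Y'$. The hyperedges hosted in $X$ contribute

$$n\sum_{j\in Y}(x_j-t)^2+\frac n{n+1}\sum_{i\in X}(x_i-t)^2$$

to $W$, and likewise for $X'$. So $\mathbf x$ is within distance $\sqrt{2W}$ of the vector equal to $t$ and $t'$ on the two copies. Moreover, $x_u$ and the mean $\bar x$ over $X\cup\{u\}$ are within $\sqrt{2W/n}$ of $t$, and likewise in the second copy.

One of the hyperedges hosted at $u,u'$, say the first, contributes at most $W/2$. It contributes at least $\frac{n+1}{n+2}(x_{u'}-\bar x)^2$. Hence $|t-t'|\le(1+o(1))\sqrt{W/2}$, and

$$\|\mathbf x\|\le\big\|\mathbf x-\tfrac{t+t'}2\mathbf 1\big\|\le\sqrt n\,|t-t'|+\sqrt{2W}\le(1+o(1))\sqrt{nW/2}.\qquad∎$$

When $m$ is bounded and $\kappa\ge48m$, the gain is also bounded for the asymptotic rate, which does not depend on a choice of norm. This follows from Theorem 2(a) and the next result.

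**Proposition 1.** *Let $\kappa\ge48m$. For every placement and every penalty, there are quadratic costs satisfying Assumption 2 and an admissible initial state such that $\mathbf e^k=(1-t)^k\mathbf v$ for all $k\ge1$, with $\mathbf v\ne\mathbf 0$ and $0<t\le t_0:=\sqrt{12\mu_\emptyset/\kappa}$.*

*Proof.* We have $t_0\le1/2$. For $0<t\le t_0$, let $\mathbf F_t=t^2\mathbf D_S+(1-2t)\mathbf H_S$. By (10) and (11),

$$t^2\mathbf I\preceq\mathbf F_t\preceq3mt^2\mathbf I+6\mathbf H_\emptyset .$$

Let $\nu_1(t)\le\nu_2(t)$ be the two smallest eigenvalues of $c\mathbf F_t/(t(1-t))$. At $t_0$ their ratio is at most $3m+\kappa/2\le\kappa$, so $\nu_1(t_0)\ge\sigma$ or $\nu_2(t_0)\le L$. As $t\downarrow0$, we have $\nu_1\to0$ and $\nu_2\to\infty$. By continuity, some $h\in\{\sigma,L\}$ is an eigenvalue for some $t\le t_0$, with eigenvector $\mathbf v$.

Take $f_i(x)=hx^2/2$, $\mathbf p^0=\boldsymbol\Pi\mathbf{Av}$ and $\mathbf q^0=-\frac{1-t}t(\mathbf I-\boldsymbol\Pi)\mathbf{Av}$. Substitution shows that $(\mathbf e^k,\mathbf p^k,\mathbf q^k)=(1-t)^k(\mathbf v,\mathbf p^0,\mathbf q^0)$ solves (3). ∎

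## 5. FOURTH-ROOT ACCELERATION WITH ONE FUSION CENTER

We now show that both bounds in Theorem 2(b) have the right order.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. For all integers $n\ge n_0$ and $2\le r\le n$, there is a graph with $N\asymp rn$, $\chi\asymp r$ and a unique node $s$ of highest degree, such that*

$$\tau_\emptyset\asymp\sqrt{\kappa rN}\qquad\text{and}\qquad\tau_{\{s\}}\asymp\sqrt{\kappa N}\qquad\text{for all }1\le\kappa\le2n .$$

*Consequently, uniformly for $1\le\kappa\le\sqrt N$, the largest speedup over all placements and all connected graphs with at most $N$ nodes is $\Theta(N^{1/4})$.*

For the least-squares costs tested in [8], $\kappa=1$. With $r=n$, one virtual FC then lowers the time constant from order $N^{3/4}$ to order $N^{1/2}$.

### 5.1. The network

Put $R=rn$. Take four disjoint complete bipartite *blocks*:

$$\mathcal V_0:\ K_{2,R},\qquad \mathcal V_1,\mathcal V_2:\ K_{r,n},\qquad \mathcal V_3:\ K_{3,R}.$$

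Call the nodes on the first side of each block its *hubs*. Let $s,s'$ be the hubs of $\mathcal V_0$, and choose a hub $u_j\in\mathcal V_j$ for $j=1,2,3$. Add the three *bridges* $su_1$, $s'u_2$ and $su_3$.

Node $s$ has degree $R+2$, and all other degrees are at most $R+1$. There are $N=2R+2r+2n+5\asymp R$ nodes and $7R+3$ edges, so $\bar d\asymp1$ for both placements $\emptyset$ and $\{s\}$. Block $\mathcal V_1$ shows that $m\ge r$. Orienting block edges toward hubs and bridges toward $\mathcal V_0$ gives out-degrees at most $\max(r,3)$, so $m\le3r$. Thus $\chi\asymp r$.

The idea is mechanical. In (3), constraints supply inertia and costs supply friction. The dense blocks $\mathcal V_1,\mathcal V_2$ have many constraints and few costs, so they are weakly damped. Under D-CADMM they have the same natural frequency, and can swing in opposite phase while the rest of the network stays almost still. The FC at $s$ doubles the stiffness of one of their two bridges. Every slow oscillation then moves the sparse block $\mathcal V_0$, where it is damped.

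### 5.2. Reduction to four modes

This subsection applies to both placements. Write $\mathbf H=\mathbf H_{\rm in}+\mathbf H_{\rm br}$ as follows.

For $S=\emptyset$, $\mathbf H_{\rm br}$ consists of the three bridge terms of (2). For $S=\{s\}$, let $I=\mathcal V_0\setminus\{s'\}$, let $\bar x_I$ be the mean over $I$, and put $\delta_j=x_{u_j}-\bar x_I$. The hosted hyperedge $I\cup\{u_1,u_3\}$ contributes

$$\sum_{i\in I}(x_i-\bar x_I)^2+\Big[\delta_1^2+\delta_3^2-\frac{(\delta_1+\delta_3)^2}{R+3}\Big].$$

Here $\mathbf H_{\rm br}$ consists of the bracket and the term $\frac12(x_{u_2}-x_{s'})^2$.

In both cases $\mathbf H_{\rm in}\succeq0$ vanishes on block-constant vectors. We claim that

$$0\preceq\mathbf H_{\rm br}\preceq O(1/n)\,\mathbf D,\qquad \|\mathbf y\|_{\mathbf D}^2\le10\|\mathbf y\|_{\mathbf H_{\rm in}}^2,\tag{13}$$

where the second inequality is for $\mathbf y$ that are $\mathbf D$-orthogonal to all block-constant vectors.

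The first holds because $\mathbf H_{\rm br}$ involves only $\bar x_I$ and the values at boundedly many nodes with $D_{ii}\ge n$.

For the second, we bound $\min_t\sum_iD_{ii}(y_i-t)^2$ on each block. A complete bipartite block has normalized Laplacian gap $1$, and $D_{ii}$ is at most twice the degree inside the block. This gives the constant $4$ on every block without an FC.

On $\mathcal V_0$ with the FC, take $t=\bar y_I$. We have $D_{ii}\le2$ on $I$ and $D_{s's'}\le2R$. Also

$$R(y_{s'}-t)^2\le2\sum_{i\in I\setminus\{s\}}\big[(y_i-y_{s'})^2+(y_i-t)^2\big],$$

which is at most four times this block's part of $\|\mathbf y\|_{\mathbf H_{\rm in}}^2$. This gives the constant $2+8=10$, and proves (13).

Let $\mathbf b_j$ be the indicator of $\mathcal V_j$, scaled to unit $\mathbf D$-norm. The entries of $\mathbf D$ on $\mathcal V_j$ sum to $\beta_jR+O(1)$. It follows that $R\,\mathbf b_i^\top\mathbf H\mathbf b_j=M_{ij}+O(1/R)$, where the fixed symmetric $4\times4$ matrix $\mathbf M$ is given by

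$$\boldsymbol\xi^\top\mathbf M\boldsymbol\xi=\sum_{j=1}^3\gamma_j\Big(\frac{\xi_j}{\sqrt{\beta_j}}-\frac{\xi_0}{\sqrt{\beta_0}}\Big)^2 .$$

| Placement | $(\beta_0,\beta_1,\beta_2,\beta_3)$ | $(\gamma_1,\gamma_2,\gamma_3)$ | $(M_{11},M_{22},M_{33})$ |
|---|---|---|---|
| $\emptyset$ | $(4,2,2,6)$ | $(\frac12,\frac12,\frac12)$ | $(\frac14,\frac14,\frac1{12})$ |
| $\{s\}$ | $(3,2,2,6)$ | $(1,\frac12,1)$ | $(\frac12,\frac14,\frac16)$ |

The centered indicator of $\mathcal V_3$ shows that $\mu\lesssim1/R$ in both cases.

Let $\mathbf H\boldsymbol\phi_j=\ell_j\mathbf D\boldsymbol\phi_j$, with $0=\ell_0\le\ell_1\le\cdots$ and $\mathbf D$-orthonormal $\boldsymbol\phi_j$. By the min–max principle and (13), $\ell_3\lesssim1/R$ and $\ell_4\ge1/10$. For $j\le3$, write

$$\boldsymbol\phi_j=\sum_{i=0}^3\xi_{ji}\mathbf b_i+\mathbf y_j,$$

with $\mathbf y_j$ being $\mathbf D$-orthogonal to every $\mathbf b_i$, and let $\boldsymbol\xi_j=(\xi_{j0},\dots,\xi_{j3})^\top$.

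**Lemma 2.** *For $n\ge n_0$ and $j\le3$,*

$$\|\mathbf y_j\|_{\mathbf D}\lesssim(nR)^{-1/2},\qquad \|\mathbf M\boldsymbol\xi_j-R\ell_j\boldsymbol\xi_j\|\lesssim1/n .$$

*The Gram matrix of the $\boldsymbol\xi_j$, and hence also $\sum_j\boldsymbol\xi_j\boldsymbol\xi_j^\top$, equals $\mathbf I+O(1/(nR))$.*

*Proof.* Pairing the eigenvalue equation with $\mathbf y_j$ gives

$$\|\mathbf y_j\|_{\mathbf H_{\rm in}}^2-\ell_j\|\mathbf y_j\|_{\mathbf D}^2=-\mathbf y_j^\top\mathbf H_{\rm br}\boldsymbol\phi_j .$$

By (13), the left side is at least $\|\mathbf y_j\|_{\mathbf D}^2/20$ for large $n$. By Cauchy–Schwarz, the right side is $O(\sqrt{\ell_j/n}\,\|\mathbf y_j\|_{\mathbf D})$. This proves the first estimate, and the claim about the Gram matrix follows from it.

Pairing instead with $R\mathbf b_i$ gives

$$(\mathbf M\boldsymbol\xi_j)_i+O(1/R)+R\,\mathbf b_i^\top\mathbf H_{\rm br}\mathbf y_j=R\ell_j\xi_{ji}.$$

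The third term is $O(R\cdot R^{-1/2}\cdot n^{-1/2}(nR)^{-1/2})=O(1/n)$. ∎

For $j\le3$, define

$$P_j^k=\langle\mathbf A\boldsymbol\phi_j,\mathbf p^k\rangle,\quad Q_j^k=\langle\mathbf A\boldsymbol\phi_j,\mathbf q^k\rangle,\quad G_j^k=\langle\boldsymbol\phi_j,\mathbf g^k\rangle,\quad \omega_j=\frac{\ell_j}{1-\ell_j}.$$

For $k\ge1$, (3) gives $P_j^k=(1-\ell_j)\boldsymbol\phi_j^\top\mathbf{De}^k$ and the oscillator equations

$$\Delta P_j^k=-Q_j^k-G_j^k,\qquad \Delta Q_j^k=\omega_jP_j^k.\tag{14}$$

Since $\|\boldsymbol\phi_j\|\le\|\mathbf A\boldsymbol\phi_j\|=1$ and $\|(\mathbf I-\boldsymbol\Pi)\mathbf A\boldsymbol\phi_j\|^2=\ell_j$, we also have

$$|P_j^k|\le\sqrt{V_k},\quad |Q_j^k|\lesssim\sqrt{V_k/R},\quad |\Delta P_j^k|\le\|\Delta\mathbf p^k\|,\quad |G_j^k|\le\|\mathbf g^k\|.\tag{15}$$

Below, $\Sigma=\sum_{k\ge0}V_k$, which is finite by Lemma 1.

### 5.3. H-CADMM is fast

Let $S=\{s\}$. Suppose an eigenvector of $\mathbf M$ has coordinate $0$ equal to zero. Since $M_{11},M_{22},M_{33}$ are distinct, at most one other coordinate is nonzero. Row $0$ then forces that coordinate to vanish too, a contradiction. So every eigenvector has a nonzero coordinate $0$, and therefore every eigenvalue is simple.

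By Lemma 2, each pair $(R\ell_j,\boldsymbol\xi_j)$ is within $O(1/n)$ of a unit eigenpair of $\mathbf M$. Near-orthogonality forces different $j$ to correspond to different eigenvalues. Since $\|\mathbf b_0\|\gtrsim1$, for large $n$ we obtain

$$|\omega_i-\omega_j|\gtrsim1/R\ \ (i\ne j),\qquad \ell_1\gtrsim1/R,\qquad \|\boldsymbol\phi_j\|\gtrsim1 .\tag{16}$$

If $\mathbf v\perp\mathbf 1$ has $\mathbf D$-weighted mean $t$, then

$$\|\mathbf v\|^2+Nt^2=\|\mathbf v-t\mathbf 1\|^2\le\|\mathbf v-t\mathbf 1\|_{\mathbf D}^2\le\|\mathbf v\|_{\mathbf H}^2/\ell_1 .$$

Hence $\mu\ge\ell_1\gtrsim1/R$ and $\vartheta\le(1+\bar d)/\ell_1\lesssim R$.

Choose $c=\sqrt{\sigma LR}$ and put $\tau_*=\sqrt{\kappa R}$. Consider arbitrary costs satisfying Assumption 2, and rescale the errors so that $V_0=1$. By (6),

$$\sum\|\mathbf e^k\|^2\le\tau_*,\qquad\sum\|\mathbf g^k\|^2\le\tau_*/R.\tag{17}$$

We first show that distinct modes are nearly orthogonal in time. For $i\ne j$, let $W^k=P_i^kQ_j^k-P_j^kQ_i^k$. By (14),

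$$\Delta W^k=(\omega_j-\omega_i)P_i^kP_j^k-\omega_jP_j^k\Delta P_i^k+\omega_iP_i^k\Delta P_j^k-G_i^kQ_j^k+G_j^kQ_i^k .$$

Sum over $k\ge1$, noting that $|W^0|\lesssim R^{-1/2}$ and $W^k\to0$. Cauchy–Schwarz with (6) and (15)–(17) gives

$$\Big|\sum_{k\ge1}P_i^kP_j^k\Big|\lesssim R\Big(\frac1{\sqrt R}+\frac{\sqrt\Sigma}R+\frac{\sqrt{\tau_*\Sigma}}R\Big)\lesssim\tau_*+\sqrt{\tau_*\Sigma}.\tag{18}$$

Now decompose

$$\mathbf e^k=\sum_{j\le3}\frac{P_j^k}{1-\ell_j}\boldsymbol\phi_j+\mathbf w^k .$$

As $\ell_4\ge1/10$, (6) gives $\sum_k\|\mathbf w^k\|^2\le\sum_k\|\mathbf w^k\|_{\mathbf D}^2\le10$. Thus $\sum_k\|\mathbf e^k-\mathbf w^k\|^2\lesssim\tau_*$ by (17).

Expand this last sum. Its cross terms are bounded by (18), and its diagonal terms have coefficients $\gtrsim1$ by (16). Therefore $\sum_{k\ge1}\sum_j(P_j^k)^2\lesssim\tau_*+\sqrt{\tau_*\Sigma}$. By $\mathbf D$-orthonormality,

$$\sum_{k\ge1}\|\mathbf e^k\|_{\mathbf D}^2\lesssim\tau_*+\sqrt{\tau_*\Sigma}.$$

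Finally, $\|\tilde{\mathbf e}^k\|_{\mathbf D}\le(1+\sqrt{\bar d})\|\mathbf e^k\|_{\mathbf D}$, while $L/(c\mu)\lesssim\tau_*$ and $\sqrt\vartheta\lesssim\tau_*$. Lemma 1 yields $\Sigma\lesssim\tau_*+\sqrt{\tau_*\Sigma}$, so $\Sigma\lesssim\tau_*$. Together with (8), this proves

$$\tau_{\{s\}}\asymp\sqrt{\kappa R}.\tag{19}$$

### 5.4. D-CADMM is slow for every penalty

Let $S=\emptyset$. Now $\boldsymbol\zeta=(0,1,-1,0)^\top/\sqrt2$ satisfies $\mathbf M\boldsymbol\zeta=\boldsymbol\zeta/4$. Put

$$\theta_j=\boldsymbol\zeta^\top\boldsymbol\xi_j,\qquad \boldsymbol\phi=\sum_{j\le3}\theta_j\boldsymbol\phi_j,\qquad \omega=\frac1{4R}.$$

Lemma 2 gives $|(R\ell_j-\frac14)\theta_j|\lesssim1/n$. It also shows that $\boldsymbol\phi$ is within $O((nR)^{-1/2})$ of $(\mathbf b_1-\mathbf b_2)/\sqrt2$ in the $\mathbf D$-norm. Since $\omega_j-\ell_j=O(R^{-2})$ and $\|\mathbf b_1\|^2=\|\mathbf b_2\|^2\le1/r$, we get

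$$|(\omega_j-\omega)\theta_j|\lesssim\frac1{nR},\qquad\|\boldsymbol\phi\|^2\lesssim\frac1r.\tag{20}$$

Fix any $c>0$. Take $f_i(x)=\sigma x^2/2$, $\mathbf p^0=\boldsymbol\Pi\mathbf A\boldsymbol\phi$ and $\mathbf q^0=\mathbf 0$. Let $P^k=\sum_j\theta_jP_j^k$, and define $Q^k$ and $G^k$ in the same way. Then $P^0=V_0=\sum_j\theta_j^2(1-\ell_j)\asymp1$. By (14), (15) and (20),

$$\Delta P^k=-Q^k-G^k,\qquad\Delta Q^k=\omega P^k+\rho^k,\qquad|\rho^k|\lesssim\frac{\sqrt{V_k}}{nR}.$$

By (6) and (20), $\sum_k(G^k)^2\lesssim\eta:=\sigma/(cr)$.

The energy $J_k=(P^k)^2+(Q^k)^2/\omega\lesssim V_k$ of this oscillation satisfies

$$J_{k-1}-J_k=(\Delta P^k)^2+\frac{(\Delta Q^k)^2}\omega-\frac{2Q^k\rho^k}\omega+2P^kG^k .$$

The first two terms are $O(V_k/R+(G^k)^2)$. The third is $O(V_k/(n\sqrt R))$, which is $O(V_k/R)$ because $n^2\ge R$. Summing over $k\ge1$ gives

$$1\lesssim J_0\lesssim\Sigma/R+\eta+\sqrt{\eta\Sigma}.$$

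Since $\Sigma\gtrsim1$, it follows that $\tau_\emptyset(c)\gtrsim\min\{R,\ cr/\sigma\}$. Also $\tau_\emptyset(c)\gtrsim LR/c$, by (8) and $\mu\lesssim1/R$. Combining these two bounds, for every $c$,

$$\tau_\emptyset(c)\gtrsim\min\{R,\sqrt{\kappa rR}\}\asymp\sqrt{\kappa rR}\qquad(\kappa\le2n).$$

The matching upper bound follows from (19) and Theorem 2(b).

For the last assertion of Theorem 3, given a large bound $N$ on the number of nodes, take $r=n=\lfloor\sqrt{N/3}\rfloor$. The graph has $2n^2+4n+5\le N$ nodes, we have $\sqrt N\le2n$, and $\Gamma_{\{s\}}\asymp\sqrt n\asymp N^{1/4}$. For bounded $N$, use $\Gamma_\emptyset=1$. Theorem 2(b) gives the upper bound. ∎

## 6. EXAMPLES

**Networks without a dense core.** Trees and regular graphs have $\chi=1$, and planar graphs have $\chi<6$. A graph grown from $K_{r+1}$ by joining each new node to $r$ earlier nodes has $m\le2r$ and $\bar d_\emptyset\ge r$, so $\chi\le2$. This includes preferential attachment. On all these networks, for every $\kappa$, we have $\tau_\emptyset\asymp\sqrt{\kappa\bar d_\emptyset/\mu_\emptyset}$, and using no virtual FC is optimal up to an absolute constant. The line graph tested in [8] belongs to this class.

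**The star.** For $N\ge3$, an FC at the center lowers $\kappa_G$ from $N$ to $1$. Yet the speedup is at most $47$ for every $\kappa$. By Theorem 2(c), it tends to $2\sqrt{1-1/N}$ as $\kappa\to\infty$.

**The complete graph.** A virtual FC can also be harmful. With one host, the centered indicator of that host gives $\mu_S\le1$, while $\bar d_S\ge N-2$. Hence $\tau_S\ge\frac12\sqrt{\kappa(N-2)}$, whereas $\tau_\emptyset\le34\sqrt\kappa$.

**Deleting edges.** Theorem 2 concerns the scheme of Sec. 2.2, which keeps all edges that do not touch a host. Suppose such edges may also be deleted, subject to connectivity. Then $\mathbf H\preceq4\mathbf H_\emptyset$ and $\bar d\ge1$ still hold, so (8) and (12) bound the speedup by $39\sqrt m$. The gain thus stays bounded whenever $m$ is bounded. On dense graphs, deletion is a separate source of acceleration that the $N^{1/4}$ bound does not cover.

## 7. CONCLUSION

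We have determined how much unweighted virtual FCs can shorten the worst-case time constant of decentralized ADMM. The gain is at most a constant on networks with bounded density ratio, and at most $2\sqrt2$ on any fixed network in the ill-conditioned limit. With dense cores it can reach order $N^{1/4}$ for $\kappa\le\sqrt N$, and it never exceeds this order. The extremal network is designed to have a resonance, which the FC removes, and we do not claim that such gains are typical. The exact order of the largest speedup when $\kappa$ grows faster than $\sqrt N$ remains open.
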